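# Detection Limits for Neural Network Estimators: The Value of Memory in Fault Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashemi, Fazlyab and Ruths bound the false alarm rate of a fault detector by propagating $N+1$ confidence ellipsoids through an autoregressive neural network. We determine how much more sensitive any detector with such a guarantee can be. For one sensor with unit Gaussian noise and networks of sup-norm gain $L>1$, the smallest fault whose detection can be guaranteed from the same window is $2L\sqrt{2\ln N}+O(1)$. Exact propagation attains this once the newest sample is given its own confidence level. If the detector may use the entire past, the limit is still at least $(L+\sqrt{L^2-1})\sqrt{2\ln N}-O(1)$, and this is sharp for $L\ge2$. When error rates are only averaged over time, unlimited memory removes the dependence on $N$, whereas window detectors retain it.

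## I. Introduction

A detector built on a learned model must allow for the noise that enters the model through past measurements. The detector of [1] surrounds each of $N+1$ measurements by a confidence ellipsoid and propagates these sets through the network, extending the semidefinite program of [2]. It raises an alarm when the next measurement lies too far from the result. At confidence level $\bar p$, its false alarm rate is at most $1-\bar p^{N+2}$. The rates observed in [1] are far lower, and its authors propose closing the gap by using the distribution of the prediction. They also mention recursive estimators, which retain older data, as an alternative architecture.

In this paper we bound what either change can achieve in the worst case. No use of the noise distribution improves the leading term attained by set propagation. Older data can divide that term by at most $2L/(L+\sqrt{L^2-1})$. For $L\ge2$ this factor is attained, and the reduction is below 7%. The lower bounds come from explicit ReLU networks of polynomial size and hold against detectors with unlimited computation.

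Work since [1] has analyzed particular schemes, such as residual thresholds for neural observers [3] and finite-memory detectors for linear Gaussian systems [4]. The closest lower bounds we know are statistical. Koltchinskii and Zhilova [5], following Nemirovski, find the minimax error for Hölder functionals of a Gaussian mean up to constants, in a static Euclidean setting. Lalley [6] and Lalley and Nobel [7] show that many chaotic trajectories cannot be consistently recovered from Gaussian noise. These results do not determine how the unavoidable prediction error grows with the order and gain of the dynamics.

Several of our tools are classical. Hiding a bit in a parity goes back to Wyner [8], and Lemma 1(a) is the XOR lemma of [9]. Lemma 3 is a sparse-mixture calculation of the kind used in [10], [11]. The chain rule for information is used to bound time-averaged prediction error in, for example, [12]. Our contributions are a recursion that lets a deterministic system of bounded gain build large hidden bits from small ones, and an inequality showing that this recursion is optimal.

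## II. Background

Let $q=N+1$. We consider one sensor, whose ideal and actual measurements satisfy
$$x_t=f(x_{t-1},\dots,x_{t-q})\quad(t>q),\qquad y_t=x_t+v_t\quad(t\ge1).$$
The $v_t$ are independent standard Gaussians, and the initial window $\theta=(x_1,\dots,x_q)\in\mathbb R^q$ is unknown. The ReLU network $f$ is known and, as in the analysis of [1], is exact on noise-free data. It has *gain* $L$ if $|f(u)-f(u')|\le L\|u-u'\|_\infty$ for all $u,u'$.

A fault of size $\delta$ at time $k$ adds $\delta$ to $y_k$. A *detector* decides from $y_1,\dots,y_k$ whether to raise an alarm at time $k$. It may be randomized and may depend on $f$ and $k$. A *window detector* reads only $y_{k-q},\dots,y_k$.

Let $\mathcal A_k(\theta)$ be the false alarm probability at time $k$. Given $\Delta>0$, let $\mathcal M_k(\theta)$ be the supremum, over faults at time $k$ with $|\delta|\ge\Delta$, of the probability of no alarm at that time.

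**Definition 1.** Fix $\alpha\in(0,\frac12)$. A detector *resolves* $\Delta$ if there is $k_0$ such that $\mathcal A_k(\theta),\mathcal M_k(\theta)\le\alpha$ for all $k\ge k_0$ and all $\theta$. It resolves $\Delta$ *on average* if, for every $\theta$, the running time averages of both sequences have upper limit at most $\alpha$.

Let $\Delta_{\rm all}$ be the infimum of those $\Delta$ for which every network of gain $L$ has a detector resolving $\Delta$. Define $\Delta_{\rm win}$ in the same way using window detectors, and write $\bar\Delta_{\rm all},\bar\Delta_{\rm win}$ for the averaged versions.

Throughout, $L>1$ is fixed, $q\to\infty$, and
$$\lambda=\sqrt{2\ln q},\qquad \kappa=L+\sqrt{L^2-1},\qquad g=L/\kappa .$$
Since $2L=\kappa+1/\kappa$,
$$\tfrac12<g<1,\qquad 2g-1=\kappa^{-2},\qquad g\kappa^{-2}+g(1-g)=g^2. \tag{1}$$
Constants $C$ depend only on $L$ and may change from line to line. Constants in $O(\cdot)$ may also depend on $\alpha$. We write $\bar\Phi$ for the standard Gaussian upper tail. For $z\ge0$, the function $e^{z^2/2}\bar\Phi(z)$ is decreasing and lies between $1/(3+3z)$ and $1/2$.

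## III. Window-Based Anomaly Detectors

### A. Sensitivity of Set Propagation

With one sensor, the ellipsoids of [1] are intervals. Let $\mathcal C_k$ be the image under $f$ of $\prod_{i=1}^q[y_{k-i}-r,\,y_{k-i}+r]$. The detector raises an alarm when $y_k\notin\mathcal C_k\oplus[-r_0,r_0]$, where $\oplus$ is the Minkowski sum.

**Proposition 1.** With $r=\sqrt{2\ln(2q/\alpha)}$ and $r_0=\sqrt{2\ln(2/\alpha)}$, this detector resolves every $\Delta>2Lr+2r_0=2L\lambda+O(1)$.

*Proof.* With probability at least $1-\alpha$, the $q$ preceding noise samples have magnitude at most $r$, and $|v_k|\le r_0$. Then $x_k\in\mathcal C_k$, and $\mathcal C_k$ has diameter at most $2Lr$. Hence there is no alarm without a fault, and there is one when $|\delta|>2Lr+2r_0$. ∎

**Remark 1.** The choice $r_0=r$ made in [1] gives $(2L+1)\lambda+O(1)$ by the same argument. The semidefinite program of [1] returns an outer bound on $\mathcal C_k$. Proposition 1 also holds for that bound after intersecting it with the interval of radius $Lr$ about the network's prediction.

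### B. Hidden Bits

For a uniform bit $\xi$ and an observation $O$, define the *advantage*
$$\operatorname{adv}(\xi;O)=\mathbb E\big|\mathbb E[(-1)^\xi\mid O]\big|=\sup_{|\varphi|\le1}\mathbb E[(-1)^\xi\varphi(O)].$$
It equals the total variation distance between the laws of $O$ given $\xi=0$ and given $\xi=1$.

**Lemma 1.**

(a) For independent pairs $(\xi_i,O_i)$, the advantage of the parity of the $\xi_i$ given all the $O_i$ is $\prod_i\operatorname{adv}(\xi_i;O_i)$.

(b) Replacing $\xi$ by a uniform bit independent of $O$ changes the joint law by $\operatorname{adv}(\xi;O)/2$ in total variation.

(c) Let $\theta$ be random with finite support, and suppose $x_k=\Delta\xi$. If $O$ consists of the measurements before time $k$ that a detector reads, then $\mathbb E[\mathcal A_k(\theta)+\mathcal M_k(\theta)]\ge1-\operatorname{adv}(\xi;O)$.

*Proof.* In (a), the conditional expectation of $\prod_i(-1)^{\xi_i}$ factors. In (b), each conditional law of $O$ is replaced by the average of the two. For (c), the fault $\delta=\Delta(1-2\xi)$ turns $y_k=\Delta\xi+v_k$ into $\Delta(1-\xi)+v_k$. The laws of $(\xi,O)$ and $(1-\xi,O)$ are at distance $\operatorname{adv}(\xi;O)$, so the alarm probability changes by at most that amount. ∎

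To produce hidden bits, we make the system carry out a computation.

**Definition 2.** A *program* of length $n$ and amplitude $a_0>0$ is a list of $n+1$ bits, each with a level. The first $s$ bits, where $1\le s\le n$, are independent uniform *seeds* of level $0$. Each later bit has a level $j\ge1$ and is a Boolean function of earlier bits of level $j-1$. The *symbol* of a bit $\omega$ of level $j$ is $L^ja_0\omega$. The last bit is the *output*.

**Lemma 2.** For every program of length $n\le q-2$ there is a ReLU network of gain $L$ with the following property. For each $k\ge2q$, some finitely supported random $\theta$ makes $x_k$ the output symbol. Apart from deterministic entries, the window preceding $k$ contains each of the first $n$ symbols once, and older entries contain only the seeds, at most once at each of the amplitudes $a_0/L,a_0/L^2,\dots$. The size of the network is polynomial in $q$ and the circuit sizes of the Boolean functions.

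*Proof.* Take a Boolean circuit with inputs encoded in $\{0,a\}$, and replace AND, OR and NOT by $\min$, $\max$ and $z\mapsto a-z$. The result is a ReLU network of gain one. Multiplying it by $L$ computes a symbol of one level from symbols of the level below.

Let $t_0=k-(n+1-s)$. Choose $K$ so that every symbol is at most $\min\{K/L,(L-1)K\}$. Fill the $q$ positions ending at $t_0$ with $q-s-1$ zeros, then the seed symbols, then a marker $x_{t_0}=K$. Extend backwards by $x_{t-q}=x_t/L$, which defines $\theta$.

The $i$th non-seed symbol is to appear at time $t_0+i$. Its arguments then occupy fixed lags, so a network $f_i$ of gain $L$ computes it. Writing $u_i$ for the entry at lag $i$, set
$$f(u)=\max\Big\{Lu_q,\ \max_{1\le i\le n+1-s}\min\{f_i(u),\,Lu_i-K\}\Big\}.$$
This network has gain $L$ and does not depend on $k$.

At times $t\le t_0$, all inputs lie in $[0,K/L]$, so $f(u)=Lu_q$ as required. At time $t_0+i\le k$, the marker is at lag $i$ and all other inputs lie in $[0,K/L]$. Also $u_q=0$, because $n\le q-2$. Thus $f(u)=f_i(u)$, and induction on $i$ gives the stated trajectory. ∎

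**Theorem 1.** For every $L>1$, $\ \Delta_{\rm win}=2L\lambda+O(1)$.

*Proof.* Proposition 1 gives the upper bound. For the lower bound, apply Lemma 2 to $q-2$ seeds of amplitude $2(\lambda-1)$, with their parity $\xi$ as output. Then $x_k=2L(\lambda-1)\xi$. By Lemma 1(a), the advantage of $\xi$ given the window is
$$\big(1-2\bar\Phi(\lambda-1)\big)^{q-2}.$$
This tends to zero, since $q\bar\Phi(\lambda-1)\ge e^{\lambda-1/2}/(3\lambda)\to\infty$. As $2\alpha<1$, Lemma 1(c) shows that no window detector resolves $2L(\lambda-1)$ when $q$ is large. ∎

**Remark 2.** By the Gaussian Poincaré inequality, the network's prediction always has standard deviation at most $L$. The obstacle is its bias, which the data do not reveal. For affine $f$ there is no bias, and thresholding the residual resolves $O(1)$.

## IV. Detectors with Unlimited Memory

A detector with memory can watch the seeds of Theorem 1 grow. To defeat it, we hide each bit again whenever its amplitude increases, by writing it at a secret address.

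**Lemma 3.** Let $a\ge1$, let $m=2^d$ be the largest power of two not exceeding $e^{a^2/(2\kappa^2)}$, and put $\beta=m\bar\Phi(ga)/4$. Let $\xi$ be a uniform bit and $U$ an independent uniform address in $\{1,\dots,m\}$. Observe $O_i=a\xi\mathbf 1\{U=i\}+v_i$ for $1\le i\le m$. Then $\beta\le\frac14$ and $\operatorname{adv}(\xi;O)\le1-2\beta$.

*Proof.* Since $g>1/\kappa$, we have $m\bar\Phi(ga)\le1$. The likelihood ratio of $\xi=1$ to $\xi=0$ is $m^{-1}\sum_ie^{aO_i-a^2/2}$. By (1), it is at least one whenever some $O_i\ge ga$. Therefore
$$1-\operatorname{adv}(\xi;O)\ge\Pr[\max_iO_i\ge ga\mid\xi=0]\ge1-e^{-4\beta}\ge2\beta.\qquad∎$$

**Theorem 2.** For every $L>1$ and all large $q$, there is a ReLU network of gain $L$ and size polynomial in $q$ for which no detector resolves $\kappa(\lambda-1)$. Hence
$$\Delta_{\rm all}\ge\big(L+\sqrt{L^2-1}\big)(\lambda-1).$$

*Proof.* Put $a=(\lambda-1)/g$, $J=\lfloor\log_La\rfloor$ and $a_j=L^{j-J}a$, so that $1\le a_0<L$. Let $m_j,d_j,\beta_j$ be the quantities of Lemma 3 at amplitude $a_j$. Set $\gamma_j=\beta_{j+1}/(d_{j+1}+1)$. Then $1\le\ln(1/\gamma_j)\le Ca_j^2$.

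For $0\le j\le J$ we construct a *block of level $j$*, consisting of $n_j$ program bits. Its *secret* is the parity of its bits of level $j$. The secret will be uniform, with advantage at most $\gamma_j$ given all measurements of the block, including the older copies of its seeds. Separate blocks use separate seeds and positions, and are therefore independent.

*Level 0.* The squared amplitudes of all copies of a seed sum to at most $L^4/(L^2-1)$. Its advantage is thus bounded away from one in terms of $L$. By Lemma 1(a), some $n_0\le C$ seeds form a block.

*Level $j\ge1$.* A *cell* consists of $d_j+1$ blocks of level $j-1$ and $m_j$ new bits. The secrets of these blocks specify a bit $\xi$ and an address $U$, and the new bits are $\xi\mathbf 1\{U=i\}$ for $1\le i\le m_j$. They are Boolean functions of bits of level $j-1$, as required.

If the $d_j+1$ secrets were independent of their blocks' measurements, Lemma 3 would bound the advantage of $\xi$ by $1-2\beta_j$. By Lemma 1(b), the true joint law is within $(d_j+1)\gamma_{j-1}/2$ of this ideal law. The true advantage is therefore at most
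$$1-2\beta_j+(d_j+1)\gamma_{j-1}=1-\beta_j.$$
A block of level $j$ consists of $M_j=\lceil\beta_j^{-1}\ln(1/\gamma_j)\rceil$ independent cells. Its secret is the parity of their bits $\xi$, and has advantage at most $(1-\beta_j)^{M_j}\le\gamma_j$.

*Length.* We have
$$n_j=M_j\big(m_j+(d_j+1)n_{j-1}\big),\qquad M_jm_j\le\frac{8\ln(1/\gamma_j)}{\bar\Phi(ga_j)}\le Ca_j^3e^{g^2a_j^2/2}.$$
The value of $\kappa$ balances the two contributions to $n_j$, because
$$e^{g^2a_{j-1}^2/2}=e^{a_j^2/(2\kappa^2)}\le2m_j.$$
Since $d_j+1\le Ca_j^2$, the numbers $\nu_j=1+n_je^{-g^2a_j^2/2}$ satisfy $\nu_j\le Ca_j^5\nu_{j-1}$. As $J=O(\ln\lambda)$,
$$n_J\le\exp\big((\lambda-1)^2/2+O(\ln^2\lambda)\big)=o(q).$$

List the bits of one block of level $J$ in order of level, and append its secret as the output. All the circuits have polynomial size, and Lemma 2 applies. The output has amplitude $La=\kappa(\lambda-1)$. Its advantage given $y_1,\dots,y_{k-1}$ is at most $\gamma_J$, for every $k\ge2q$. Since $\gamma_J\to0$, Lemma 1(c) completes the proof. ∎

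## V. Sharpness of the Lower Bound

The matching upper bound follows the same scales. If past values can usually be located to within $b/L$, the exceptions have little entropy. A list of those exceptions locates the next value to within $b$. We show that this forces good estimates at the larger scale, even though the list is not available to the detector.

### A. A Single Measurement

Let $I$ denote mutual information in nats, and put $G(s,t)=\min\{s^gt^{1-g},s^{1-g}t^g\}$.

**Lemma 4.** Let $L\ge2$ and $a,\Lambda\ge1$. Let $X$ take finitely many values, and let $Y=X+Z$ with $Z$ standard Gaussian. Suppose that for every integer $1\le b\le a$ there is a discrete random variable $W_b$ such that $(X,W_b)$ is independent of $Z$, the value of $W_b$ confines $X$ to a closed interval of length $b$, and
$$I(W_b;Y)\le\Lambda e^{-b^2/(2\kappa^2)}.$$
Then, for every $\tau\in\mathbb R$,
$$G\big(\Pr[X\le\tau],\Pr[X\ge\tau+a]\big)\le\Lambda e^{-ga^2/(2\kappa^2)+Ca}.$$

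The proof is in the Appendix. It is the only place where $L\ge2$ is needed.

**Lemma 5.** Under the hypotheses of Lemma 4, a median $\mu$ of $X$ satisfies
$$\Pr[|X-\mu|\ge a]\le\Lambda e^{-ga^2/(2\kappa^2)+Ca}. \tag{2}$$
Moreover, some interval of length $a+1$ determined by $Y$ misses $X$ with probability at most $\Lambda e^{-g^2a^2/2+Ca}$.

*Proof.* If $s\ge\frac12$ and $t\le1$, then $G(s,t)\ge\min\{s,t\}\ge t/2$. Taking $\tau=\mu$ and $\tau=\mu-a$ in Lemma 4 gives (2).

For every integer $j$, we compare $Y$ with a threshold. We discard $(-\infty,j]$ if $Y$ exceeds it, and discard $[j+a,\infty)$ otherwise. The points that survive all these tests form a set of diameter at most $a+1$. It remains to choose thresholds that rarely discard $X$.

Suppose $|j+a/2-\mu|\le2a$. Put $\eta_1=\Pr[X\le j]$ and $\eta_2=\Pr[X\ge j+a]$. A threshold $T$ discards $X$ with probability at most $\eta_1\bar\Phi(T-j)+\eta_2\bar\Phi(j+a-T)$. With $\phi$ the Gaussian density, the minimum over $T\in[-\infty,\infty]$ is
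$$\int\min\{\eta_1\phi(y),\eta_2\phi(y-a)\}\,dy\le G(\eta_1,\eta_2)\,e^{-g(1-g)a^2/2}.$$
Here we bounded the minimum by each of the two weighted geometric means. There are at most $4a+1$ such $j$, so Lemma 4 and (1) give the required bound for these tests.

For the remaining $j$, use $T=j+a/2$. If one of these tests discards $X$, then either $|Z|\ge a$, or both $|X-\mu|\ge a$ and $|Z|\ge a/2$. This has probability at most
$$e^{-a^2/2}+e^{-a^2/8}\Pr[|X-\mu|\ge a].$$
Now use (2), (1) and $g(1-g)\le\frac14$. ∎

### B. Application to Prediction Bounds

Give $\theta$ any finitely supported distribution, and write $y_{<t}=(y_1,\dots,y_{t-1})$. Let $\varepsilon_t(a)$ be the least probability that a closed interval of length $a$, chosen from $y_1,\dots,y_t$, misses $x_t$. Let $\mu_t$ be the smallest conditional median of $x_t$ given $y_{<t}$. We write $\langle\cdot\rangle_k$ for the average over $k-q<t\le k$.

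**Proposition 2.** Let $f$ have gain $L\ge2$. There is $C_*$, depending only on $L$, such that for all integers $n\ge0$, all $0<a\le2L^n$ and all $k\ge(n+1)q$,
$$\langle\varepsilon_t(a)\rangle_k\le e^{-g^2a^2/2+C_*a}. \tag{3}$$
If also $a>2$, then
$$\big\langle\Pr[|x_t-\mu_t|\ge a]\big\rangle_k\le e^{-ga^2/(2\kappa^2)+Ca}. \tag{4}$$

*Proof.* We use induction on $n$. For $a\le2$, inequality (3) holds whenever $C_*\ge1$. Let $a>2$, so that $n\ge1$, and fix an integer $1\le b\le a$.

Set $D_t=*$ if the optimal interval of length $b/L$ contains $x_t$, and $D_t=\lfloor Lv_t\rfloor$ otherwise. In both cases, $D_t$ and $y_1,\dots,y_t$ confine $x_t$ to an interval of length $b/L$. By the gain bound, $W_{b,t}=(D_{t-q},\dots,D_{t-1})$ and $y_{<t}$ confine $x_t$ to an interval of length $b$. Also, $v_t$ is independent of $(x_t,W_{b,t},y_{<t})$.

We bound the entropy $H(D_t)$ by its cross-entropy against the distribution with mass $1-e^{-b^2}$ at $*$ and mass $e^{-b^2}2^{-|i|}/3$ at each integer $i$. Splitting at $|v_t|=2b$ gives
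$$H(D_t)\le2e^{-b^2}+\mathbb E\big[(b^2+3+L|v_t|)\mathbf 1\{D_t\ne*\}\big]\le Cb^2\varepsilon_t(b/L)+Ce^{-b^2}.$$
For $k-q<t\le k$, each $W_{b,t}$ is a function of $\mathbf D=(D_{k-2q+1},\dots,D_k)$. The chain rule yields
$$\sum_{k-q<t\le k}I(W_{b,t};y_t\mid y_{<t})\le\sum_{k-q<t\le k}I(\mathbf D;y_t\mid y_{<t})\le H(\mathbf D)\le\sum_{k-2q<t\le k}H(D_t).$$
The induction hypothesis applies to length $b/L$ at times $k$ and $k-q$. Since $g/L=1/\kappa$, we obtain
$$\big\langle I(W_{b,t};y_t\mid y_{<t})\big\rangle_k\le Cb^2e^{-b^2/(2\kappa^2)+C_*b/L}.$$

Let $I_{b,t}$ be the mutual information of $W_{b,t}$ and $y_t$ under their conditional law given the realized $y_{<t}$. Set
$$\Lambda_t=1+\sum_{1\le b\le a}e^{b^2/(2\kappa^2)}I_{b,t}.$$
Then $\langle\mathbb E\Lambda_t\rangle_k\le e^{C_*a/L+Ca}$. Apply Lemma 5 conditionally on $y_{<t}$, with $\Lambda=\Lambda_t$ and $a-1$ in place of $a$. Averaging gives
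$$\langle\varepsilon_t(a)\rangle_k\le e^{-g^2a^2/2+C_*a/L+C'a},$$
where $C'$ does not depend on $C_*$. Choosing $C_*=\max\{1,C'/(1-1/L)\}$ closes the induction. Averaging (2) in the same way gives (4). ∎

These estimates use a distribution on $\theta$, which we now remove.

**Lemma 6.** Let $\mathcal T$ be a finite set of times. Suppose that for every finitely supported distribution of $\theta$ there are intervals of length $\ell$, computed from $y_{<t}$, that contain $x_t$ with probability at least $1-\alpha/2$ on average over $\mathcal T$. Then there is a detector for which, with $\Delta=\ell+2+2r_0$, the averages of $\mathcal A_t(\theta)$ and $\mathcal M_t(\theta)$ over $\mathcal T$ are at most $\alpha$ for every $\theta$.

*Proof.* Enlarge each interval to the form $[j,j+\ell+1]$ with $j\in\mathbb Z$. A randomized choice of such intervals is a family of nonnegative functions $\varphi_{t,j}\in L^\infty(\mathbb R^{t-1})$ with $\sum_j\varphi_{t,j}\le1$. These families form a convex set that is compact in the product of the weak-* topologies. For fixed $\theta$, the average coverage is a finite sum of Gaussian integrals of the $\varphi_{t,j}$, so it is affine and continuous.

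The minimax theorem [13] states that $\max_\varphi\inf_\pi F=\inf_\pi\max_\varphi F$ if $F$ is affine in each variable on a product of convex sets, is continuous in $\varphi$, and $\varphi$ ranges over a compact set. Let $F$ be the average coverage and let $\pi$ range over finitely supported distributions of $\theta$. We obtain one rule with average coverage at least $1-\alpha/2$ for every $\theta$. Any unassigned probability can be given to an arbitrary interval.

Raise an alarm when $y_t$ is farther than $r_0$ from the chosen interval. Neither kind of error occurs if the interval contains $x_t$ and $|v_t|\le r_0$. ∎

**Theorem 3.** For every $L\ge2$,
$$\Delta_{\rm all}=\big(L+\sqrt{L^2-1}\big)\lambda+O(1).$$

*Proof.* Theorem 2 gives the lower bound. For the upper bound, take $a=\lambda/g+C_1$, with $C_1=C_1(L,\alpha)$ large enough that $qe^{-g^2a^2/2+C_*a}\le\alpha/2$. By (3) and a union bound, for all large $k$, the $q$ optimal intervals of length $a$ preceding time $k$ all contain their ideal measurements with probability at least $1-\alpha/2$. How large $k$ must be does not depend on the distribution of $\theta$.

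The image under $f$ of the product of these intervals has length at most $La=\kappa\lambda+O(1)$. Apply Lemma 6 with $\mathcal T=\{k\}$. ∎

The examples in Theorem 2 need many samples to prepare one ambiguous prediction. Our last result shows that such predictions must be rare for a detector with memory, although a window detector can face them at every step.

**Theorem 4.** For every $L>1$,
$$2\lambda-O(1)\le\bar\Delta_{\rm win}\le2L\lambda+O(1),\qquad\bar\Delta_{\rm all}=O(1).$$

*Proof.* Proposition 1 gives the upper bound on $\bar\Delta_{\rm win}$. For the lower bound, put $a=2(\lambda-1)$. Let $f$ be a network of gain one computing parity on $\{0,a\}^q$, built as in the proof of Lemma 2. The window update is a bijection of $\{0,a\}^q$, so a uniform initial window stays uniform. The calculation in Theorem 1 now gives $\mathbb E[\mathcal A_k+\mathcal M_k]\ge1-o(1)$ for $\Delta=a$, uniformly in $k>q$ and with one fixed, finitely supported distribution of $\theta$. Averaging over time proves the claim.

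To bound $\bar\Delta_{\rm all}$, we may assume $L\ge2$, since increasing $L$ enlarges the class of networks. Choose $a=a(L,\alpha)>2$ so that the right side of (4) is at most $\alpha/2$. Apply Lemma 6, with $\ell=2a$, to all sufficiently late consecutive blocks of $q$ times. ∎

## VI. Conclusion

Set propagation, with a separate confidence level for the newest measurement, is minimax optimal among window detectors up to an additive constant. Unlimited memory lowers the coefficient of $\sqrt{2\ln N}$ from $2L$ to exactly $L+\sqrt{L^2-1}$ when $L\ge2$. It removes the growth in $N$ altogether if the guarantee is relaxed to a time average.

For $1<L<2$, our bounds on the coefficient with unlimited memory do not match: it lies between $L+\sqrt{L^2-1}$ and $\min\{2L,2+\sqrt3\}$. The detectors of Section V are obtained by an existence argument, and we make no claim about computing them efficiently. All the limits concern worst-case networks and detection at the first faulty sample. A particular trained network, or a permitted detection delay, may allow smaller faults to be found.

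## References

[1] N. Hashemi, M. Fazlyab and J. Ruths, "Performance bounds for neural network estimators: Applications in fault detection," arXiv:2103.12141, 2021.

[2] M. Fazlyab, M. Morari and G. J. Pappas, "Probabilistic verification and reachability analysis of neural networks via semidefinite programming," arXiv:1910.04249, 2019.

[3] J. Cao, M. U. B. Niazi, M. Barreau and K. H. Johansson, "Sensor fault detection and isolation in autonomous nonlinear systems using neural network-based observers," arXiv:2304.08837, 2023.

[4] A. Penacho Riveiros, M. Barreau and N. Bastianello, "Detectability analysis in linear Gaussian systems using finite memory detectors," arXiv:2612.03600, 2026.

[5] V. Koltchinskii and M. Zhilova, "Efficient estimation of smooth functionals in Gaussian shift models," arXiv:1810.02767, 2018.

[6] S. P. Lalley, "Beneath the noise, chaos," *Ann. Statist.*, vol. 27, pp. 461–479, 1999.

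[7] S. P. Lalley and A. B. Nobel, "Denoising deterministic time series," arXiv:nlin/0604052, 2006.

[8] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[9] A. Sahai and S. Vadhan, "A complete problem for statistical zero knowledge," *J. ACM*, vol. 50, 2003.

[10] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, 2004.

[11] C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov, "Variable selection with Hamming loss," *Ann. Statist.*, vol. 46, 2018.

[12] V. Sharan, S. Kakade, P. Liang and G. Valiant, "Prediction with a short memory," in *Proc. STOC*, 2018.

[13] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953.

## Appendix: Proof of Lemma 4

Let $\Psi$ be the maximum of
$$G\big(\Pr[X\le\tau],\Pr[X\ge\tau+u]\big)\,e^{gu^2/(2\kappa^2)}$$
over $\tau\in\mathbb R$ and $0\le u\le a$. The maximum is attained because the function is upper semicontinuous and has compact support. It suffices to prove $\Psi\le\Lambda e^{Ca}$.

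Fix a maximizer $(\tau,u)$. After reflecting and translating $X$, we may assume that $\tau=0$ and
$$\eta_1:=\Pr[X\le0]\ \ge\ \eta_2:=\Pr[X\ge u].$$
We may also assume that $\Psi>\Lambda$ and that $u$ exceeds a large constant depending on $L$, since otherwise the claim is immediate. With $R=u/\kappa$ and $\rho_0=\sqrt g\,R$, we have $\Psi=\eta_1^{1-g}\eta_2^ge^{\rho_0^2/2}$. Consequently
$$\eta_1>\Lambda e^{-\rho_0^2/2},\qquad\eta_2>e^{-R^2/2}. \tag{5}$$
The assumption $L\ge2$ gives $\kappa>3.73$, and hence
$$g<0.536,\qquad\frac{\sqrt g}{\kappa}<0.197,\qquad\frac{g}{(1-g)\kappa}<0.31. \tag{6}$$

*Step 1: the upper tail of $Y$.* Put $\sigma=gR/((1-g)\kappa)$. For $c\ge1$ we have $G(\eta_1,c\eta_2)\ge c^{1-g}G(\eta_1,\eta_2)$. Comparing the maximizer with $(0,u-t)$ therefore gives
$$\Pr[X\ge u-t]\le\eta_2e^{\sigma t}\qquad(0\le t\le u).$$
This also holds for $t>u$, because $\sigma u\ge R^2$ and (5) make the right side exceed one. For $t<0$, the probability is at most $\eta_2$. Integrating over $t=Z$ yields
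$$\Pr[Y\ge u]\le2\eta_2e^{\sigma^2/2}. \tag{7}$$

*Step 2: a rare event containing $\{X\ge u\}$.* By (5), there are $0<z\le\rho\le\rho_0$ with
$$e^{-\rho^2/2}=\Lambda e^{-\rho_0^2/2},\qquad\eta_1=e^{(z^2-\rho^2)/2}.$$
Let $l=\rho-z$ and $b=\lfloor u-l-1\rfloor$. Since $l\le u/\kappa$ and $u$ is large, $1\le b\le a$. The hypothesis gives
$$h:=I(W_b;Y)\le\Lambda e^{-(R-l/\kappa)^2/2+Cu}. \tag{8}$$
Let $B$ be the event that the interval specified by $W_b$ meets $[u,\infty)$, and put $w=\Pr[B]$. Then
$$\{X\ge u\}\subseteq B\subseteq\{X\ge l+1\}.$$
By data processing, $h\ge w\,D(P_{Y|B}\|P_Y)$. Relative entropy dominates squared Hellinger distance, so for every Borel set $S$,
$$h\ge w\Big(\sqrt{\Pr[Y\in S\mid B]}-\sqrt{\Pr[Y\in S]}\Big)^2. \tag{9}$$

Take $S=(-\infty,-z]$. Monotonicity of $e^{z^2/2}\bar\Phi(z)$ gives
$$\Pr[Y\in S]\ge\eta_1\bar\Phi(z)\ge\bar\Phi(\rho),\qquad\Pr[Y\in S\mid B]\le\bar\Phi(\rho+1)\le e^{-1/2}\bar\Phi(\rho).$$
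Thus $w\le Ch/\bar\Phi(\rho)$. Using (8), $\Lambda e^{\rho^2/2}=e^{gR^2/2}$ and $l\le\sqrt g\,R$, we find
$$we^{\sigma^2/2}\le\exp\left(-\frac{R^2}{2}\left[\Big(1-\frac{\sqrt g}{\kappa}\Big)^2-g-\frac{g^2}{(1-g)^2\kappa^2}\right]+Cu\right).$$
By (6), the bracket exceeds $0.803^2-0.536-0.31^2>0.01$. Since $u$ is large, $we^{\sigma^2/2}\le1/16$.

*Step 3: combining the tails.* Now take $S=[u,\infty)$. We have $w\Pr[Y\in S\mid B]\ge\eta_2/2$, while (7) and Step 2 give $w\Pr[Y\in S]\le\eta_2/8$. Hence (9) implies $\eta_2\le8h$, and (8) gives
$$\eta_2\le\Lambda e^{-R^2/2+Rl/\kappa+Cu}.$$
Also, $\rho_0^2-z^2\ge\rho_0l$, so
$$\eta_1=\Lambda e^{(z^2-\rho_0^2)/2}\le\Lambda e^{-\rho_0l/2}.$$
Substituting both bounds into the expression for $\Psi$ gives
$$\Psi\le\Lambda\exp\left(\rho_0l\Big[\frac{\sqrt g}{\kappa}-\frac{1-g}{2}\Big]+Cu\right).$$
The bracket is negative by (6), and $u\le a$. Therefore $\Psi\le\Lambda e^{Ca}$. ∎
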